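# How Many Quantized Samplers Does Compressive Detection of a Subspace Signal Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ideal samplers for detecting a Gaussian signal in a known $K$-dimensional subspace of $\mathbb R^N$ have arbitrary real coefficients, whereas hardware offers only a few levels. We determine how many devices with quantized coefficients and unquantized outputs are needed, for the worst subspace, to retain a fraction $1-\varepsilon$ of the ideal signal-to-noise ratio. Suppose that the devices share their input noise and have $q$ equally spaced levels. For fixed $\varepsilon$, as $N/K\to\infty$ with $\log q=o(\log(N/K))$, the answer is

$$(1-\varepsilon+o(1))\,\frac{K\log(N/K)}{\log\log(N/K)+2\log q}.$$

In the same model we find the answer up to absolute constants for all $N$, $K$, $q$ and $\varepsilon\le1/2$. We then let any fraction of the noise be private to each device, and find the order of the answer for every fixed finite alphabet and fixed $\varepsilon$. With entirely private noise and $N\ge16K$, it is $K\log(N/K)$ if zero is an available level and $N$ otherwise.

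## I. Introduction

Compressive detection decides whether a signal is present from a few linear measurements. For a Gaussian signal in a known subspace, Razavi, Valkama and Cabric [1] built detectors whose samplers are singular vectors of the subspace matrix. These detectors collect all the signal energy with $K$ devices, and use further devices to cope with an unknown noise variance. Practical samplers, however, often multiply by $\pm1$ or $0/1$ patterns [3], [4].

The authors of [1] asked whether more devices can make up for imprecise ones. They showed that repetition does so when imprecision is independent additive noise. They also considered quantized measurement vectors, but did not determine how many are needed. Repetition does not settle this case, since copies of a device have the same rounding error.

In this paper we answer that question in the worst case over subspaces. Put $\rho=N/K$ and $L=\log\rho$, and fix the tolerated loss $\varepsilon$ in signal-to-noise ratio (SNR). When the noise is shared, $(1-\varepsilon+o(1))KL/\log L$ binary devices are necessary and sufficient as $\rho\to\infty$, however $K$ varies (Theorem 4). So no constant number of devices per signal dimension is enough. On the other hand, assigning one device to each binary digit of each singular vector is wasteful by an unbounded factor. Theorem 3 gives the order of the answer for all dimensions, all numbers of equally spaced levels and all $\varepsilon\le1/2$.

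When a fraction $\beta$ of the noise is private to each device, the answer depends on whether a coefficient can be zero. For a fixed finite alphabet, fixed $\varepsilon$ and $\rho\ge16$, Theorem 5 gives the following orders.

| Noise | Alphabet with zero | Alphabet without zero |
|---|---|---|
| Shared, $\beta=0$ | $KL/\log L$ | $KL/\log L$ |
| Mixed | $KL/\log\log\min\{\rho,16/\beta\}$ | $KL/\log L+\beta N$ |
| Private, $\beta=1$, as in [1] | $KL$ | $N$ |

**Related work:** Compressive detection with shared noise was studied in [2], and real-valued designs were optimized in [1], [5]. In hybrid beamforming, $2K$ chains of continuous phase shifters realize any rank-$K$ beamformer [6]. Finite resolution is treated there by heuristic algorithms. For binary devices with shared noise, digit expansion gives the upper bound $O(K\log(N/\varepsilon))$ and rank gives the lower bound $K$. We know of no earlier result that closes this gap.

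The closest mathematical work is scalar. The longest sequence of positive subset sums of $m$ real numbers in which each term at least doubles has length $(\frac12+o(1))m\log_2m$. This goes back to Goemans and to Goldmann, who built on Håstad; see [7]–[10]. It suggests our rate for $K=1$ and $q=2$. It does not rule out savings from sharing devices among signal dimensions, or from fitting a combiner with $MK$ real parameters to a given subspace. Our converse handles both.

Several ideas are borrowed. The triangular construction in Lemma 1 follows Lindström [11] and Håstad [9]. Bounding the entropy of a sum comes from coin weighing [12], and charging a data-dependent choice by its mutual information is as in [16]. We also use maximum-volume submatrices [17] and Maurey's random sparsification [18].

**Notations and Mathematical Preliminaries:** Logarithms are natural. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $(\cdot)^+$ denote the Euclidean or spectral norm, the Frobenius norm and the pseudoinverse. Entropy and mutual information are $\mathsf H$ and $\mathsf I$. We write $a\asymp b$ when $a/b$ lies between two positive constants. The $q$-level alphabet, $q\ge2$, is

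$$\mathcal A_q=\{-\tfrac{q-1}2,\,-\tfrac{q-1}2+1,\,\ldots,\,\tfrac{q-1}2\}.$$

We use four known facts.

- **(F1)** [13], [14]. For $\gamma\in(0,1]$ there is $\kappa=\kappa(\gamma)\ge1$ with the following property. For every $k$ there is $\mathbf F\in\mathbb R^{k\times k'}$, with $k'\le(1+\gamma)k$ and $\mathbf F\mathbf F^T=\mathbf I$, such that each $\mathbf v\in\mathbb R^k$ equals $\mathbf F\mathbf b$ for some $\mathbf b$ with $\|\mathbf b\|_\infty\le\kappa\|\mathbf v\|/\sqrt k$.
- **(F2)** [15, Corollary 1.5]. If $\sum\mathbf y_i\mathbf y_i^T\preceq\mathbf I$ and $\|\mathbf y_i\|^2\le\delta$, then for any integer $R\ge1$ the vectors can be split into $R$ classes, each with $\|\sum\mathbf y_i\mathbf y_i^T\|\le(R^{-1/2}+\delta^{1/2})^2$. The cited statement has sum equal to $\mathbf I$, which is reached by adding short vectors.
- **(F3)** [19]. A variable of variance $v$ on a translate of $\mathbb Z$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$.
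- **(F4)** [19]. If $\boldsymbol\xi\sim\mathcal N(\mathbf 0,v\mathbf I_K)$, then $\mathsf I(\boldsymbol\xi;\hat{\boldsymbol\xi})\ge\frac K2\log\big(Kv/\mathbb E\|\boldsymbol\xi-\hat{\boldsymbol\xi}\|^2\big)$ for every estimate $\hat{\boldsymbol\xi}$.

**Paper Organization:** Section II defines the problem. Section III constructs the samplers, and Section IV proves the converse. Section V combines them for shared noise. Section VI treats private noise, and Section VII concludes.

## II. System Model

Let $\mathbf s[n]=\mathbf H\mathbf x[n]$ for $n=1,\ldots,N_b$, where $\mathbf H\in\mathbb R^{N\times K}$ is known and has rank $K$, and $\mathbf x[n]\sim\mathcal N(\mathbf 0,\sigma_x^2\mathbf I_K)$. Let the columns of $\mathbf U\in\mathbb R^{N\times K}$ be an orthonormal basis of the range of $\mathbf H$. Device $m$ is row $\boldsymbol\phi_m^T$ of $\boldsymbol\Phi\in\mathbb R^{M\times N}$, and its output is

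$$\begin{cases}\mathcal H_0:\ z_m[n]=\boldsymbol\phi_m^T(\mathbf w[n]+\mathbf w_m[n]),\\ \mathcal H_1:\ z_m[n]=\boldsymbol\phi_m^T(\mathbf s[n]+\mathbf w[n]+\mathbf w_m[n]).\end{cases}\tag{1}$$

The shared noise is $\mathbf w[n]\sim\mathcal N(\mathbf 0,(1-\beta)\sigma_0^2\mathbf I)$ and the private noise is $\mathbf w_m[n]\sim\mathcal N(\mathbf 0,\beta\sigma_0^2\mathbf I)$. All signal and noise vectors are independent. The fraction $\beta\in[0,1]$ is known, while $\sigma_0^2$ may be unknown. The noise models of [2] and [1] are $\beta=0$ and $\beta=1$, respectively.

The output noise has covariance $\sigma_0^2\mathbf C$, where

$$\mathbf C=(1-\beta)\boldsymbol\Phi\boldsymbol\Phi^T+\beta\mathbf D,\qquad\mathbf D=\mathrm{diag}(\|\boldsymbol\phi_m\|^2).$$

Define the *efficiency matrix* $\boldsymbol\Theta_\beta=\mathbf U^T\boldsymbol\Phi^T\mathbf C^+\boldsymbol\Phi\mathbf U$. The range of $\boldsymbol\Phi$ lies in that of $\mathbf C$, so

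$$\mathbf e^T\boldsymbol\Theta_\beta\mathbf e=\max_{\mathbf a}\{2\mathbf a^T\boldsymbol\Phi\mathbf U\mathbf e-\mathbf a^T\mathbf C\mathbf a\}.\tag{2}$$

Consequently, for every *combiner* $\mathbf A\in\mathbb R^{M\times K}$,

$$\lambda_{\min}(\boldsymbol\Theta_\beta)\ge1-\|\mathbf U-\boldsymbol\Phi^T\mathbf A\|^2-\beta\|\mathbf A^T\mathbf D\mathbf A\|.\tag{3}$$

It also follows from (2) that

$$(1-\beta)\boldsymbol\Theta_\beta\preceq\boldsymbol\Theta_0,\qquad\beta\boldsymbol\Theta_\beta\preceq\boldsymbol\Theta_1.\tag{4}$$

Our benchmark, the *ideal detector*, is the Maximally-Uncorrelated detector of [1]. It measures the energy along the $M_1$ strongest left singular vectors of $\mathbf H$. It divides this by $\sigma_0^2$ if that is known, and otherwise by the energy along the $M_2$ weakest ones. Its samplers are orthogonal, so its performance does not depend on $\beta$. The next proposition shows that $\lambda_{\min}(\boldsymbol\Theta_\beta)$ is the fraction of the ideal SNR that a design guarantees. We assume in it that $\mathbf C$ is nonsingular, which is arranged by deleting redundant devices.

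**Proposition 1.** *Fix $N_b$, the SNR and $P_{FA}\in(0,1)$.*

*(a) Let $\boldsymbol\Theta_\beta\succeq(1-\varepsilon)\mathbf I$, $M_1\le K$ and $M_2\le\min\{M,N\}-K$. Then some test based on (1) has the same $P_{FA}$ as the ideal detector and at least the $P_D$ that the latter has at signal power $(1-\varepsilon)\sigma_x^2$. This holds for known and for unknown $\sigma_0^2$.*

*(b) If $\lambda_{\min}(\boldsymbol\Theta_\beta)<1-\varepsilon$, then for some $\mathbf H$ with the same range every test falls short of this benchmark with $M_1=1$. This holds for known $\sigma_0^2$. For $2\le M\le N$ and $M_2=M-1$ it also holds for unknown $\sigma_0^2$, with $P_D$ taken in the worst case over $\sigma_0^2$.*

*Proof.* Whitening gives a subspace signal with matrix $\mathbf G=\mathbf C^{-1/2}\boldsymbol\Phi\mathbf H$ in white noise of variance $\sigma_0^2$.

In (a), $\mathbf G^T\mathbf G\succeq(1-\varepsilon)\mathbf H^T\mathbf H$. Apply the ideal detector for $\mathbf G$ to the whitened outputs. Its numerator is a sum of independent $\chi^2_{N_b}$ variables with weights $\sigma_0^2+\sigma_x^2\lambda_k(\mathbf G^T\mathbf G)$. Its denominator is constant or an independent $\sigma_0^2\chi^2_{M_2N_b}$ variable. Comparing weights proves (a).

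In (b), let $\mathbf e$ be a unit eigenvector of $\boldsymbol\Theta_\beta$ with eigenvalue $\theta<1-\varepsilon$, and take $\mathbf H=\mathbf U(\mathbf e\mathbf e^T+\tau\mathbf I)$. At $\tau=0$ the whitened signal occupies one direction and has power $\theta\sigma_x^2$. For known variance, the energy test in that direction is most powerful. For unknown variance, the energy ratio is most powerful among scale-invariant tests, and hence maximin by the Hunt–Stein theorem [20]. In either case the best $P_D$ is that of the ideal detector at power $\theta\sigma_x^2$. The strict gap persists for small $\tau>0$ by continuity in total variation. ∎

For a finite alphabet $\mathcal B$ and $\varepsilon\in(0,1)$, we therefore define

$$M^*_{\mathcal B,\beta}=\min\{M:\text{ every }\mathbf U\text{ admits }\boldsymbol\Phi\in\mathcal B^{M\times N}\text{ with }\boldsymbol\Theta_\beta\succeq(1-\varepsilon)\mathbf I\}.$$

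By rank, $M^*_{\mathcal B,\beta}\ge K$. We write $M_q^*$ when $\mathcal B=\mathcal A_q$ and $\beta=0$. In that case the requirement is $\|(\mathbf I-\mathbf P)\mathbf U\|^2\le\varepsilon$, where $\mathbf P$ projects onto the row space of $\boldsymbol\Phi$. Since $\mathcal A_q^N$ spans $\mathbb R^N$, we have $M_q^*\le N$.

## III. Design of Quantized Samplers

### A. Small Relative Error over a Wide Range

Digit expansion gives all coefficients the same absolute accuracy, but we only need relative accuracy. The next lemma uses this freedom to cover a wider range with the same number of weights.

**Lemma 1.** *Let $t_0\ge1$ be an integer, let $m_0\ge t_0$, and put*

$$W=\big(q^2\max\{1,m_0/(8t_0)\}\big)^{m_0/2}.$$

*There are $m\le(1+1/t_0)m_0$ and $\mathbf a\in\mathbb R^m$, with $\|\mathbf a\|^2\le11t_0/((q-1)^2m_0)$, such that*

$$\min_{\mathbf f\in\mathcal A_q^m}|x-\mathbf a^T\mathbf f|\le\max\{2/W,\;2q^{1-t_0}|x|\}\qquad\text{for }|x|\le1.$$

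*Proof.* Let $d$ be the largest integer with $t_02^d\le m_0$. Put $t=\lceil m_0/2^d\rceil\ge t_0$ and $m=t2^d$. Then $m_0\le m\le(1+1/t_0)m_0$ and $2^d>m_0/(2t_0)$.

For $0\le j<m$, let $S_j\subseteq\{1,\ldots,d\}$ be the set of positions of the ones in the binary expansion of $\lfloor j/t\rfloor$. Define

$$B_j=(q-1)2^{|S_j|}+1,\qquad w_0=1,\qquad w_{j+1}=B_jw_j.$$

The average of $|S_j|$ is $d/2$, so $w_m\ge\max\{q,(q-1)2^{d/2}\}^m\ge W$.

Index the $m$ coordinates by $c\in\{0,\ldots,t-1\}$ and $y\in\{\pm1\}^d$. With $\chi_S(y)=\prod_{i\in S}y_i$, set

$$a'_{c,y}=\sum_{j\equiv c\ (\mathrm{mod}\ t)}w_j2^{|S_j|-d}\chi_{S_j}(y),\qquad\mathbf a=2\mathbf a'/w_m.$$

Orthogonality of the characters gives

$$\|\mathbf a'\|^2=2^{-d}\sum_j(2^{|S_j|}w_j)^2\le\frac43\cdot\frac{2^{-d}w_m^2}{(q-1)^2},$$

which proves the norm bound.

Let $x'=xw_m/2$, and let $P$ be the least integer $P\ge t$ with $|x'|\le w_P/2$. Successive rounding gives digits $u_j\in\mathcal A_{B_j}$ with

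$$\Big|x'-\sum_{j=P-t}^{P-1}u_jw_j\Big|\le w_{P-t}/2.$$

Each residue $c$ modulo $t$ occurs once among these $j$. Every element of $\mathcal A_{B_j}$ is a sum of $2^{|S_j|}$ elements of the symmetric set $\mathcal A_q$. Hence there is $f_c:\{\pm1\}^d\to\mathcal A_q$, depending only on the coordinates in $S_j$, with $2^{|S_j|}\hat f_c(S_j)=u_j$. Here $\hat f(S)=2^{-d}\sum_yf(y)\chi_S(y)$. Now

$$\sum_ya'_{c,y}f_c(y)=\sum_{i\equiv c}w_i2^{|S_i|}\hat f_c(S_i).$$

The term $i=j$ is $u_jw_j$. Any other nonzero term has $S_i\subsetneq S_j$, so $i\le j-t<P-t$, and its modulus is at most $(w_{i+1}-w_i)/2$. Over all $c$, these terms total at most $w_{P-t}/2$.

The error in representing $x'$ is thus at most $w_{P-t}$. This equals $1$ if $P=t$. Otherwise it is at most $q^{1-t}w_{P-1}<2q^{1-t}|x'|$. Rescaling completes the proof. ∎

### B. The Measurement Matrix

We next spread each row of the target matrix evenly by (F1) and round without bias. This avoids any loss that grows with the number of columns.

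**Theorem 1.** *Let $\gamma,\varepsilon\in(0,1]$, $\mu\ge1$ and $Z=64\kappa(\gamma)/\sqrt\varepsilon$. Suppose that an integer $t_0$ and a number $m_0\ge t_0$ satisfy*

$$q^{t_0-1}\ge Z,\qquad m_0\log\big(q^2\max\{1,m_0/(8t_0)\}\big)\ge\log(\mu Z^2).\tag{5}$$

*Let $\mathbf V\in\mathbb R^{n\times k}$ have $\|\mathbf V\|\le1$ and squared row norms at most $\mu k/n$. Then there are $M\le(1+\gamma)(1+1/t_0)km_0$, a matrix $\boldsymbol\Phi\in\mathcal A_q^{M\times n}$ and a combiner $\mathbf A$ with*

$$\|\mathbf V-\boldsymbol\Phi^T\mathbf A\|^2\le\varepsilon,\qquad\|\mathbf A^T\mathbf D\mathbf A\|\le11\kappa^2\mu t_0/m_0.$$

*Proof.* Adding zero rows, we may assume $n\ge k$. For row $\mathbf v_i$, put $\ell_i=\max\{\|\mathbf v_i\|^2,k/n\}$. Then $\ell_i\le1$ and $\sum\ell_i\le2k$. By (F1), $\mathbf V=\mathbf B\mathbf F^T$ with

$$|B_{il}|\le R_i:=\kappa\sqrt{\ell_i/k}\in[R/\sqrt\mu,R],\qquad R:=\kappa\sqrt{\mu/n}.$$

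Take $\mathbf a$ from Lemma 1, and let $\mathcal Q=\{2R\,\mathbf a^T\mathbf f:\mathbf f\in\mathcal A_q^m\}$. By (5), each point of $[-2R_i,2R_i]$ is within $\Delta_i=4R_i/Z\le R_i$ of $\mathcal Q$. Applying this to $B_{il}\pm\Delta_i$ gives points of $\mathcal Q$ on both sides of $B_{il}$, within distance $2\Delta_i$. Choose between them at random with mean $B_{il}$, independently for all entries. The error matrix $\mathbf E$ has independent centered entries with $|E_{il}|\le\tau\sqrt{\ell_i/k}$, where $\tau=\sqrt\varepsilon/8$.

For a unit vector $\mathbf e\in\mathbb R^k$, the vector $\mathbf F^T\mathbf e$ also has unit norm. By Hoeffding's lemma, the coordinates of $\mathbf E\mathbf F^T\mathbf e$ are independent and sub-Gaussian with variance proxies $\tau^2\ell_i/k$. Therefore

$$\mathbb E\exp\Big(\frac{k\|\mathbf E\mathbf F^T\mathbf e\|^2}{4\tau^2}\Big)\le\prod_i(1-\ell_i/2)^{-1/2}\le\prod_i2^{\ell_i/2}\le2^k.$$

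Take a $1/2$-net of the unit sphere with at most $5^k$ points. Except with probability at most $(10e^{-4})^k<1$, we have $\|\mathbf E\mathbf F^T\mathbf e\|\le4\tau$ on the net. Then $\|\mathbf E\mathbf F^T\|\le8\tau=\sqrt\varepsilon$.

The digit vectors of the rounded entries form a matrix $\boldsymbol\Phi$ with $k'm$ rows and $\mathbf B+\mathbf E=\boldsymbol\Phi^T(\mathbf I_{k'}\otimes2R\mathbf a)$. Take $\mathbf A=(\mathbf I_{k'}\otimes2R\mathbf a)\mathbf F^T$. The last bound follows from $\|\mathbf A\|\le2R\|\mathbf a\|$ and $\|\mathbf D\|\le n(q-1)^2/4$. ∎

**Corollary 1.** *Fix $\gamma$ and $\varepsilon$. There is a constant $g_0$ such that, for $\mu\ge16$ and*

$$g=\max\Big\{g_0,\ \frac{\log\mu}{\log(q^2\log\mu)}\Big\},$$

*Theorem 1 gives $M\le(1+\gamma)^3kg$ and $\|\mathbf A^T\mathbf D\mathbf A\|=O(\mu/g)$.*

*Proof.* Fix $t_0\ge1/\gamma$ with $2^{t_0-1}\ge Z$, and take $m_0=(1+\gamma)g$. Condition (5) only becomes harder as $\mu$ grows, so we may check it when $g=\log\mu/\Lambda$, where $\Lambda=\log(q^2\log\mu)\ge\log g_0$. The left side of its second inequality is then at least

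$$(1+\gamma)\,\frac{\Lambda-\log\Lambda-\log(8t_0)}{\Lambda}\,\log\mu.$$

This exceeds $\log(\mu Z^2)$ when $g_0$ is large. ∎

**Remark 1:** The combiner in Theorem 1 does not depend on $\mathbf V$. With shared noise and fixed $\varepsilon$, a subspace with bounded coherence $\mu$ needs only $O(K)$ binary devices. Every subspace satisfies the hypothesis with $\mu=\rho$.

### C. Splitting the Coordinates into Bands

**Lemma 2.** *Let $J\ge1$ be an integer and $\eta\in(0,1)$. The coordinates can be split into at most $J$ bands, of sizes $n_j$, so that*

$$\mathbf U=\mathbf U'+\sum_{j,l}\mathbf v_{jl}\mathbf y_{jl}^T,\qquad\|\mathbf U'\|^2\le\eta,\qquad\sum_{j,l}\mathbf y_{jl}\mathbf y_{jl}^T\preceq\mathbf I.$$

*For each $j$, the vectors $\mathbf v_{jl}$ number at most $K$, are orthonormal, are supported on band $j$, and are orthogonal to the columns of $\mathbf U'$. For every coordinate $i$ they satisfy*

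$$\sum_lv_{jl}(i)^2\le\frac{2\rho^{1/J}}\eta\cdot\frac K{n_j}.$$

*Proof.* For row $\mathbf u_i$ of $\mathbf U$, let $\ell_i=\max\{\|\mathbf u_i\|^2,1/\rho\}\in[1/\rho,1]$. Form bands in which $\ell_i$ varies by a factor of at most $\rho^{1/J}$. Put $\tau_j=\frac\eta{2K}\sum_{i\in\text{band }j}\ell_i$, so that $\sum\tau_j\le\eta$.

Take the singular value decomposition of the restriction of $\mathbf U$ to band $j$. Place the terms with squared singular value below $\tau_j$ in $\mathbf U'$. Then $\mathbf U'^T\mathbf U'\preceq\sum_j\tau_j\mathbf I$. The remaining left singular vectors satisfy $\sum_lv_{jl}(i)^2\le\ell_i/\tau_j$, which gives the last bound. Finally, $\mathbf y_{jl}=\mathbf U^T\mathbf v_{jl}$, so orthonormality gives $\sum\mathbf y_{jl}\mathbf y_{jl}^T\preceq\mathbf I$. ∎

## IV. Limits of Quantized Samplers

The difficult subspaces have equal energy at many scales. Choose $r>1$ and integers with

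$$n_1\ge K,\qquad n_{j+1}\ge rn_j,\qquad n_1+\cdots+n_J\le N.\tag{6}$$

Let $\mathbf X\in\mathbb R^{N\times K}$ have $J$ independent blocks of rows. Block $j$ has $n_j$ rows with independent $\mathcal N(0,1/n_j)$ entries, and any remaining rows are zero. Then $\mathbb E\|\mathbf X\|_F^2=JK$, and $\mathbf X$ has rank $K$ almost surely.

Let $\boldsymbol\Phi$ and $\mathbf A$ be jointly distributed with $\mathbf X$, where $\mathbf A$ is discrete and $\boldsymbol\Phi$ takes finitely many values given $\mathbf A$. Pick an index uniformly in block $j$. Let $\boldsymbol\xi_j$ be that row of $\mathbf X$, and $\boldsymbol\psi_j$ that column of $\boldsymbol\Phi$. Keep the law of each triple $(\mathbf A,\boldsymbol\xi_j,\boldsymbol\psi_j)$, but make the pairs $(\boldsymbol\xi_j,\boldsymbol\psi_j)$ conditionally independent given $\mathbf A$. Put $\mathbf S_j=\sum_{l\ge j}\boldsymbol\psi_l$.

For bounded alphabets, the coordinates of $\mathbf S_1$ fluctuate only on the scale $\sqrt J$. The next lemma shows that $\mathbf S_1$ must nevertheless gain entropy of order $K$ per block.

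**Lemma 3.** *If $\mathbb E\|\mathbf X-\boldsymbol\Phi^T\mathbf A\|_F^2\le\varepsilon'JK$, then*

$$\mathsf H(\mathbf S_1\mid\mathbf A)+\frac{\mathsf H(\mathbf A)}{n_1}\ge\frac{JK}2\log\frac r{1+(r-1)\varepsilon'}.$$

*Proof.* We may assume that the left side is finite. Put

$$b_j=\frac{n_j}K\,\mathbb E\,\boldsymbol\xi_j^T\mathbf A^T\boldsymbol\psi_j,\qquad c_j=\frac{n_j}K\,\mathbb E\|\mathbf A^T\boldsymbol\psi_j\|^2.$$

The hypothesis gives $\sum_j(1-2b_j+c_j)\le\varepsilon'J$. With $\alpha=1-1/r$, estimate $\boldsymbol\xi_j$ by

$$\hat{\boldsymbol\xi}_j=\alpha\mathbf A^T\big(\mathbf S_j-\mathbb E[\mathbf S_{j+1}\mid\mathbf A]\big).$$

Conditional independence and (6) give

$$\delta_j:=\frac{n_j}K\,\mathbb E\|\boldsymbol\xi_j-\hat{\boldsymbol\xi}_j\|^2\le1-2\alpha b_j+\alpha^2\sum_{l\ge j}r^{j-l}c_l.$$

Since $\sum_{j\le l}r^{j-l}\le1/\alpha$, the average of the $\delta_j$ is at most $1-\alpha+\alpha\varepsilon'$. By (F4) and Jensen's inequality,

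$$\sum_j\mathsf I(\boldsymbol\xi_j;\mathbf S_j,\mathbf A)\ge\frac{JK}2\log\frac r{1+(r-1)\varepsilon'}.$$

We split each term by the chain rule. First,

$$\mathsf I(\boldsymbol\xi_j;\mathbf S_j\mid\mathbf A)\le\mathsf I(\boldsymbol\xi_j,\boldsymbol\psi_j;\mathbf S_j\mid\mathbf A)=\mathsf H(\mathbf S_j\mid\mathbf A)-\mathsf H(\mathbf S_{j+1}\mid\mathbf A),$$

and these differences sum to $\mathsf H(\mathbf S_1\mid\mathbf A)$. Second, $\boldsymbol\xi_j$ is independent of its row index. Hence $\mathsf I(\boldsymbol\xi_j;\mathbf A)$ is at most the average of $\mathsf I(\mathbf X_i;\mathbf A)$ over the rows $\mathbf X_i$ of block $j$. The rows are independent, so

$$\sum_j\mathsf I(\boldsymbol\xi_j;\mathbf A)\le\frac1{n_1}\sum_i\mathsf I(\mathbf X_i;\mathbf A)\le\frac{\mathsf H(\mathbf A)}{n_1}.\qquad∎$$

To apply the lemma we need a short description of the combiner, even when $\boldsymbol\Phi$ is badly conditioned.

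**Theorem 2.** *Let $M=M_q^*$. For every choice in (6) and every $\zeta\in(0,1]$,*

$$M\log(6q^2J)+\frac M{n_1}\Big(4M\log q+2K\log\frac{8N}{M\varepsilon\zeta}\Big)\ge JK\log\frac r{1+(r-1)(1+\zeta)\varepsilon}.\tag{7}$$

*Proof.* Let $\boldsymbol\Phi$ be the first design, in a fixed ordering, that meets the requirement for the range of $\mathbf X$. Then $\mathbf Y=\mathbf P\mathbf X$ satisfies $\|\mathbf X-\mathbf Y\|_F^2\le\varepsilon\|\mathbf X\|_F^2$. If $N<2M$, append zero columns to $\boldsymbol\Phi$ and zero rows to $\mathbf X$.

Choose a submatrix $\boldsymbol\Psi$ of $2M$ columns, indexed by $I$, that maximizes the determinant of $\boldsymbol\Psi\boldsymbol\Psi^T$ on the range of $\boldsymbol\Phi$. We claim that every column $\boldsymbol\psi$ of $\boldsymbol\Phi$ has $u:=\|\boldsymbol\Psi^+\boldsymbol\psi\|^2\le1$.

This is clear for the chosen columns. Any other column can be appended to $\boldsymbol\Psi$, giving $2M+1$ vectors whose leverage scores sum to at most $M$. Deleting a vector multiplies the determinant by one minus its score. By maximality, the appended vector has the smallest score. That score is $u/(1+u)$ and is at most $1/2$, which proves the claim.

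Row $i$ of $\mathbf Y$ equals $(\boldsymbol\Psi^+\boldsymbol\psi)^T\mathbf Y_I$, where $\boldsymbol\psi$ is column $i$ of $\boldsymbol\Phi$. Round the entries of $\mathbf Y_I$, independently and without bias, to adjacent multiples of $h$, where $h^2=4\varepsilon\zeta J/N$. Call the result $\tilde{\mathbf Y}$ and put $\mathbf A=(\boldsymbol\Psi^+)^T\tilde{\mathbf Y}$. By the claim,

$$\mathbb E\|\mathbf X-\boldsymbol\Phi^T\mathbf A\|_F^2\le\varepsilon JK+NKh^2/4=(1+\zeta)\varepsilon JK.$$

The matrix $\boldsymbol\Psi$ has at most $q^{2M^2}$ values. The $2MK$ integers in $\tilde{\mathbf Y}/h$ have average second moment at most $N/(8M\varepsilon\zeta)+1/4$. Using (F3), concavity and $M\le N$, we get

$$\mathsf H(\mathbf A)\le2M^2\log q+MK\log\frac{8N}{M\varepsilon\zeta}.$$

Given $\mathbf A$, each coordinate of $\mathbf S_1$ lies in a translate of $\mathbb Z$ and has variance at most $J(q-1)^2/4$. Hence $\mathsf H(\mathbf S_1\mid\mathbf A)\le\frac M2\log(6q^2J)$. Lemma 3 now gives (7). ∎

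## V. Number of Devices with Shared Noise

### A. All Dimensions and Precisions

**Theorem 3.** *Let $1\le K\le N$, $q\ge2$, $0<\varepsilon\le1/2$ and $p=\log(1/\varepsilon)$. With absolute constants,*

$$M_q^*\asymp\min\Big\{N,\;K+\frac{K(L+p)}{\log\big(q^2(1+L/p)\big)}\Big\}.$$

*Proof.* Put $x=1+L/p$ and $G=px/\log(q^2x)$. Note that $G\ge p/\log q^2$.

*Upper bound.* Use Theorem 1 with $\mathbf V=\mathbf U$, $\gamma=1$, $\mu=\rho$ and $t_0=1+\lceil\log_qZ\rceil=O(1+p/\log q)$. Take $m_0=C(1+G)$ with $C$ large, so that $m_0\ge t_0$.

If $x\le q^4$, then $\log q^2\ge\frac13\log(q^2x)$. If $x>q^4$, then $G\ge\frac23p\sqrt x$ and $t_0=O(p)$, so $m_0/(8t_0)\ge\sqrt x$. In both cases the left side of the second inequality in (5) is at least $C(L+p)/3\ge\log(\rho Z^2)$. Thus $M_q^*\le\min\{N,4Km_0\}$.

*Lower bound.* We know that $M=M_q^*\ge K$, and we may assume $M\le N/4$. In (7), take $J=1$, $n_1=N$, $\zeta=1$ and $r\to\infty$. Since $(M/N)\log(8N/M)\le1$, this gives

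$$M\log(6q^3)+2K+Kp/2\ge K(p-\log2).$$

Hence $M\ge cKp/\log q$ for an absolute $c>0$. This suffices when $L\le C_1p$, where $C_1$ is a large absolute constant.

Now let $L>C_1p$. We may assume $M\le KL$, since $G\le2L$. Take

$$\zeta=0.1,\quad r=\lceil1/\varepsilon\rceil\le\varepsilon^{-2},\quad J=\lceil L/(8p)\rceil,\quad n_j=\lceil K\sqrt\rho\rceil\,r^{j-1}.$$

Then $\sum n_j\le4K\rho^{3/4}\le N$. Since $M/n_1\le L/\sqrt\rho$, the second term of (7) is at most $M\log q+K$ when $C_1$ is large. Also, for $\varepsilon\le1/2$,

$$\frac{1+1.1(r-1)\varepsilon}r\le1-(1-\varepsilon)(1-1.1\varepsilon)\le\varepsilon^{1/3}.$$

So (7) gives $M\log(6eq^3J)\ge KL/24$. As $J\le x$, this is the required bound. ∎

### B. The Exact Leading Term

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. Let $\rho=N/K\to\infty$, with $K$ arbitrary and $\log q=o(L)$. Then*

$$M_q^*=(1-\varepsilon+o(1))\,\frac{KL}{\log(q^2L)}.$$

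*Proof. Lower bound.* We may assume $M\le KL$. Fix $r>1$ and $\zeta\in(0,1]$. Take $n_1=\lceil KL^3\rceil$ and $n_{j+1}=\lceil rn_j\rceil$, with $J$ as large as (6) allows. Then $J=(1+o(1))L/\log r$. The second term of (7) is $o(M\log q)$, because $M/n_1\le L^{-2}$ and $M\ge K$. Therefore

$$\liminf\frac{M\log(q^2L)}{KL}\ge1-\frac{\log(1+(r-1)(1+\zeta)\varepsilon)}{\log r}.$$

The right side tends to $1-\varepsilon$ as $r\downarrow1$ and $\zeta\downarrow0$.

*Upper bound.* Fix a small $\gamma$, and put $R=\lceil1/\gamma\rceil$, $\delta=\gamma^2/R$ and $J=\lceil1/(\gamma\delta)\rceil$. Apply Lemma 2 with $\eta=\gamma$. At most $K/\delta\le\gamma JK$ of the vectors $\mathbf y_{jl}$ have squared norm above $\delta$. By (F2), the others split into $R$ classes, each with $\|\sum\mathbf y\mathbf y^T\|\le(1+\gamma)^2/R$.

Discard the $R'$ most numerous classes, where $R'$ is the largest integer with

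$$\big(\gamma+R'(1+\gamma)^2/R\big)^{1/2}+\gamma\le\sqrt\varepsilon.\tag{8}$$

Then $R'/R\to\varepsilon$ as $\gamma\to0$. If $k_j$ vectors $\mathbf v_{jl}$ remain in band $j$, we have $\sum k_j\le(1-R'/R+\gamma)JK$.

For each band with $k_j>0$, apply Corollary 1 to these vectors, with squared error $\gamma^2$ and $\mu_j=2\rho^{1/J}K/(\gamma k_j)$. Here $\log\mu_j\ge L/J$ and $k_j\log\mu_j\le k_jL/J+O_\gamma(K)$. Since $\log q=o(L)$, the constant $g_0$ is eventually irrelevant. The total number of rows is at most

$$(1+\gamma)^3\big(1-R'/R+\gamma+o(1)\big)\frac{KL}{\log(q^2L)}.$$

Extend each row outside its band by the constant $(q-1)/2$. For each band, add two rows whose difference is a nonzero multiple of the indicator of its complement. These $2J$ rows are negligible in number, and the row space now contains all the band rows extended by zero.

Let $\mathbf P_V$ project onto the span of the retained $\mathbf v_{jl}$. The bands are disjoint, so $\|(\mathbf I-\mathbf P)\mathbf P_V\|\le\gamma$. Orthogonality in Lemma 2 gives

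$$\|(\mathbf I-\mathbf P_V)\mathbf U\|^2\le\gamma+R'(1+\gamma)^2/R.$$

By (8), $\|(\mathbf I-\mathbf P)\mathbf U\|\le\sqrt\varepsilon$. Letting $\gamma\to0$ completes the proof. ∎

**Remark 2:** In the regime of Theorem 4, the guaranteed fraction of the ideal SNR grows linearly with the hardware budget. For fixed $\theta\in(0,1)$, a budget of $\theta KL/\log(q^2L)$ devices secures the fraction $\theta+o(1)$ and no more. A fixed number of additional bits per coefficient does not change the leading term.

## VI. Number of Devices with Private Noise

The gain in Section V comes from cancellation between devices, which private noise limits. The following theorem covers the whole range from the model of [2] to that of [1].

**Theorem 5.** *Fix $\varepsilon\in(0,1)$ and a finite alphabet $\mathcal B\subset\mathbb R$ with at least two elements. Let $\rho\ge16$, $\beta\in[0,1]$ and $\omega=\min\{\rho,16/\beta\}$. With constants depending only on $\varepsilon$ and $\mathcal B$,*

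$$M^*_{\mathcal B,\beta}\asymp\begin{cases}\dfrac{KL}{\log\log\omega},&0\in\mathcal B,\\[3mm]\dfrac{KL}{\log L}+\beta N,&0\notin\mathcal B.\end{cases}$$

*Proof.* Replace a device over $\mathcal B$ by the indicators of its level sets. A linear combination of their outputs reproduces the original device in law, including its private noise. By (2), $M^*_{\{0,1\},\beta}\le|\mathcal B|M^*_{\mathcal B,\beta}$. If $0\in\mathcal B$, scaling also gives $M^*_{\mathcal B,\beta}\le M^*_{\{0,1\},\beta}$. It therefore suffices to prove the first case for $\mathcal A_3=\{0,\pm1\}$, and its lower bound then holds for every $\mathcal B$.

We also use repetition, as in [1]. Taking $R$ copies of each device and dividing its weight by $R$ preserves $\boldsymbol\Phi^T\mathbf A$ and divides $\mathbf A^T\mathbf D\mathbf A$ by $R$.

*Step 1: upper bound for $\mathcal A_3$.* Apply Lemma 2 with $J=\lceil L/\log\omega\rceil$ and $\eta=\varepsilon/8$. Let $\mathbf V_j$ contain the vectors of band $j$, padded with zeros to $K$ columns. Apply Corollary 1 on that band with squared error $\eta$ and $\mu=2\omega/\eta$. It gives $O(K\log\omega/\log\log\omega)$ rows and a combiner $\mathbf A_j$ with $\|\mathbf A_j^T\mathbf D_j\mathbf A_j\|=O(\omega)$.

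Extend the rows by zero, and stack the matrices $\mathbf A_j\mathbf V_j^T\mathbf U$ to form $\mathbf A$. Because the bands are disjoint,

$$\|\mathbf U-\boldsymbol\Phi^T\mathbf A\|^2\le(2\sqrt\eta)^2=\varepsilon/2,\qquad\beta\|\mathbf A^T\mathbf D\mathbf A\|=O(\beta\omega)=O(1).$$

By (3), a bounded number of copies suffices. The total is $O(KL/\log\log\omega)$.

*Step 2: lower bound for $\mathcal A_3$ at extreme $\beta$.* Since $M\ge K$, we may assume that $\rho$ is large. If $\beta\le1/\rho$, then $\omega=\rho$, and (4) gives $\boldsymbol\Theta_0\succeq\frac{1-\varepsilon}2\mathbf I$. Theorem 4 gives the bound.

If $\beta\ge1/2$, let $n=\lfloor\rho\rfloor$ and $h_n=\sum_{i\le n}1/i\ge L$. Let $\mathbf U$ have disjointly supported columns, each with entries $(ih_n)^{-1/2}$, $i\le n$. Since $\sum_{i\le k}i^{-1/2}\le2\sqrt k$, every ternary row satisfies $\|\mathbf U^T\boldsymbol\phi\|^2\le4\|\boldsymbol\phi\|^2/L$. By (4),

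$$(1-\varepsilon)K\le2\,\mathrm{trace}\,\boldsymbol\Theta_1\le8M/L.$$

*Step 3: lower bound for $\mathcal A_3$ when $1/\rho<\beta<1/2$.* Take $\mathbf X$ from Section IV with $r=4$, $n_j=4^{j-1}\lceil K\sqrt\rho\rceil$ and $J\asymp L$ maximal. Put $\eta=(1-\varepsilon)/8$. We may assume $M\le\eta JK/2$, since otherwise the bound holds. Let $\boldsymbol\Phi$ be a design without zero rows that meets the requirement for the range of $\mathbf X$.

Put $\mathbf A_0=\frac12\mathbf C^{-1}\boldsymbol\Phi\mathbf X$ and $T=\mathrm{trace}(\mathbf X^T\boldsymbol\Phi^T\mathbf C^{-1}\boldsymbol\Phi\mathbf X)\ge(1-\varepsilon)\|\mathbf X\|_F^2$. Since $\boldsymbol\Phi\boldsymbol\Phi^T\preceq2\mathbf C$,

$$0\le\|\mathbf X-\boldsymbol\Phi^T\mathbf A_0\|_F^2\le\|\mathbf X\|_F^2-T/2\le(1-4\eta)\|\mathbf X\|_F^2.$$

In particular, $\mathrm{trace}(\mathbf A_0^T\mathbf D\mathbf A_0)\le T/(4\beta)\le\|\mathbf X\|_F^2/(2\beta)$.

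Round the entries of $\mathbf D^{1/2}\mathbf A_0$, independently and without bias, to adjacent multiples of $h=(4\eta J/M)^{1/2}$. Call the result $\mathbf D^{1/2}\mathbf A$. Let $\mathbf a_m$ be row $m$ of $\mathbf A$, and put $e_m=\|\boldsymbol\phi_m\|^2\|\mathbf a_m\|^2$. Rounding adds at most $\eta JK$ to each of the two preceding quantities in expectation, so

$$\mathbb E\|\mathbf X-\boldsymbol\Phi^T\mathbf A\|_F^2\le(1-3\eta)JK,\qquad\mathbb E\sum_me_m\le JK/\beta.\tag{9}$$

The matrix $\mathbf D$ has at most $N^M$ values, and the integers in $\mathbf D^{1/2}\mathbf A/h$ have average second moment at most $\rho/(4\eta)$. By (F3), $\mathsf H(\mathbf A)=O(MKL)$. Hence $\mathsf H(\mathbf A)/n_1=O(M)$.

We next thin each device on the blocks where its weight is small. Put $x_{jm}=\sqrt{n_j}\|\mathbf a_m\|$, which doubles with $j$. If $x_{jm}<1$, independently keep each entry of row $m$ in block $j$ with probability $x_{jm}$. Divide the kept entries by $x_{jm}$ and set the others to zero. This preserves the conditional mean of $\boldsymbol\Phi^T\mathbf A$. It adds at most

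$$\sum_m\sum_{j:\,x_{jm}<1}x_{jm}\le2M\le\eta JK$$

to the expected squared error. Lemma 3 therefore applies to the thinned matrix with $\varepsilon'=1-2\eta$.

Condition on $\mathbf A$ and consider coordinate $m$ of $\mathbf S_1$. A thinned summand takes at most three values and is nonzero with probability at most $x_{jm}$. Its entropy is $O(\sqrt{x_{jm}})$, so all the thinned summands together have entropy $O(1)$.

An unthinned summand is ternary, and is nonzero with probability at most $\mathbb E[\min\{1,\|\boldsymbol\phi_m\|^2/n_j\}\mid\mathbf A]$. Here $\|\boldsymbol\phi_m\|^2/n_j=e_m/x_{jm}^2$. The sum of these summands is therefore an integer with conditional variance at most

$$\mathbb E\Big[\sum_{i\ge0}\min\{1,e_m4^{-i}\}\,\Big|\,\mathbf A\Big]\le3+\mathbb E[\log(1+e_m)\mid\mathbf A].$$

Put $u=JK/M$. By (F3), Jensen's inequality and (9),

$$\mathsf H(\mathbf S_1\mid\mathbf A)\le O(M)+\frac M2\log\big(4+\log(1+u/\beta)\big).$$

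Lemma 3 now gives $u=O\big(\log\log(16/\beta)+\log(1+u)\big)$. Since $16/\beta\le\omega^2$, we conclude that $u=O(\log\log\omega)$. This proves the first case.

*Step 4: alphabets without zero.* The lower bound of order $KL/\log L$ follows from the first case. For a coordinate subspace, every row satisfies $\|\mathbf U^T\boldsymbol\phi\|^2/\|\boldsymbol\phi\|^2=O(K/N)$. Taking traces in (4) gives $\beta(1-\varepsilon)K=O(MK/N)$, which is the lower bound of order $\beta N$.

For the upper bound, apply Corollary 1 to $\mathbf U$ with $q=2$, $\mu=\rho$ and squared error $\varepsilon/2$. It gives $O(Kg)$ rows with $g\asymp L/\log L$ and $\|\mathbf A^T\mathbf D\mathbf A\|=O(\rho/g)$. Each binary row is a fixed multiple of the difference of two complementary rows over two letters of $\mathcal B$. This replacement changes both bounds by constant factors. By (3), $O(1+\beta\rho/g)$ copies suffice, for a total of $O(Kg+\beta N)$ devices. ∎

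**Remark 3:** For shared noise, fixed $\varepsilon$ and large $\rho$, the order $KL/\log L$ also holds for complex subspaces and any fixed finite complex alphabet with at least two letters. For the upper bound, a complex $K$-dimensional subspace lies in the complexification of a real subspace of dimension at most $2K$, and complementary rows work as in Step 4. For the lower bound, take a real subspace and pass to level sets. Thus the $2K$ chains that suffice for continuous phase shifters [6] become order $KL/\log L$, in the worst case, at any fixed phase resolution.

## VII. Conclusion

We determined how many quantized devices can replace the ideal samplers of a compressive subspace detector, in the worst case over subspaces. For shared noise and equally spaced levels, we found the order for every $\varepsilon\le1/2$. We also found the exact leading term for fixed $\varepsilon$, as $N/K\to\infty$ with $\log q=o(\log(N/K))$. For fixed alphabets and fixed $\varepsilon$, we found the order at every proportion of private noise. In the noise model of [1], a zero level decides whether the cost is $K\log(N/K)$ or $N$.

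The results are analytical, and no simulations are reported. The gain of $\log\log(N/K)$ grows slowly, and the constants in the construction were not optimized. The leading constants with private noise remain open.
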